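# The worst-case cost of optimistic planning with few feedback gains for generic nonlinear discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planning algorithm OPmin requires a finite input set. It can be applied to a plant with continuous inputs by switching among $M$ continuous feedback gains, but it is then near-optimal only relative to these gains. We determine how much performance is lost in this way, in the worst case, when the gains are chosen as well as possible. We consider undiscounted problems in $\mathbb R^n$ with inputs in a box and positive definite stage costs. We assume that the optimal cost is at most $\bar a_V$ times a measure of the state that bounds the stage cost from below, and that one arbitrary input increases the optimal cost by a factor of at most $\Lambda$. For generic plants and any $M\ge2$, the worst-case ratio to the optimal cost is exactly

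$$1+(\Lambda-1)\sum_{k=0}^{\lfloor\log_M n\rfloor-1}\left(\Lambda-\frac1{\bar a_V}\right)^{k}.$$

This is the cost of $\lfloor\log_M n\rfloor$ wrong moves. OPmin approaches this bound while ensuring global exponential stability. The lower bound holds on open sets of plants with quadratic cost, for every planner and every budget. The genericity assumption cannot be removed.

## I. Introduction

Granzotto, Postoyan, Buşoniu, Nešić and Daafouz [1] adapted optimistic planning [2] to the control of nonlinear switched systems. Under stabilizability and detectability conditions, their algorithm OPmin stabilizes the system, and its running cost approaches the optimal cost as the computational budget grows. The budget that certifies these properties is exponential in a horizon, and the base of the exponential is the number $M$ of modes.

In the example of [1], the modes are chosen by the designer. The plant is a cubic integrator with a real input, and it is turned into a switched system by selecting three continuous feedback gains. This step makes OPmin available for plants with continuous inputs, including those that no single continuous feedback stabilizes [3]. However, the guarantees of [1] then compare OPmin with the best switching among the selected gains. They do not compare it with the best control of the plant, and no increase of the budget reduces the gap between the two.

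We determine the worst-case size of this gap for every $M\ge2$ and every state dimension $n$. The plants we consider satisfy a linear stabilizability bound and a bound on the damage caused by one input. The answer is governed by the integer $r=\lfloor\log_M n\rfloor$.

- For a generic plant of this class, there are $M$ continuous gains whose best switching is, up to an arbitrarily small error, no worse than $r$ arbitrary inputs followed by optimal control (Theorem 1). The plant need not be affine in the input or invertible, and the number of inputs plays no role.
- There are open sets of plants on which, whatever the $M$ gains, some initial state forces all switching sequences to begin with $r$ nearly worst inputs (Theorem 2).

The two bounds coincide for all values of the constants (Corollary 1). Thus, in this class, more than $\sqrt n$ gains cost at most one wrong move, and more than $n^{1/3}$ gains cost at most two. Two gains stabilize with a cost ratio at most polynomial in $n$.

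The journal version [4] of [1], the analyses of predictive control in [5]–[8], and the planner for switched linear-quadratic problems in [9] take the available inputs as given. Obstructions to continuous stabilization are surveyed in [10], and near-optimal piecewise constant feedbacks are constructed in [11]. The closest works in spirit count the continuous rules needed for motion planning [12] or for stabilization [13]. They do not quantify the cost of having fewer rules. The endpoint $M\ge n+1$ of our result is the classical covering argument of dimension theory, see [14]. Our contribution is the range $2\le M\le n$, where we are not aware of an earlier sharp bound.

Three ideas are borrowed. Placing cell boundaries in general position with respect to orbits is a technique of topological dynamics [15]. Polynomial perturbations are used to obtain almost sure properties as in [16]. Our genericity condition is a linear analogue of the Schanuel-type inequalities for generic functions in [17].

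Section II states the problem and Section III constructs the gains. The main results are in Section IV and are illustrated in Section V. Theorem 1 is proved in the appendix.

**Notation.** The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We write $X:=\mathbb R^n\setminus\{0\}$, $e_1:=(1,0,\dots,0)$ and $\mathbf 1:=(1,\dots,1)$. Smooth means $C^\infty$, and empty sums are zero. A *tree* is a nonempty set of words over $\{1,\dots,M\}$ that contains the prefixes of its elements. The word $\tau$ followed by the letter $i$ is $\tau i$. The *rank* of a finite family of real numbers is the dimension of its span in the $\mathbb Q$-vector space $\mathbb R/\mathbb Q$.

## II. Problem Statement

Consider the plant

$$x_{k+1}=g(x_k,v_k),\qquad x_k\in\mathbb R^n,\quad v_k\in\mathcal V:=[-1,1]^m, \tag{1}$$

with stage cost $\ell$. Let $V_\infty(x)$ be the infimum of $\sum_{k\ge0}\ell(x_k,v_k)$ over all input sequences, with $x_0=x$.

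**Standing Assumption (SA).** The maps $g$ and $\ell$ are continuous and vanish at $x=0$. There are a constant $\bar a_V>1$ and a continuous, positive definite, radially unbounded function $\sigma$ such that, for all $x$ and $v$,

$$\sigma(x)\le\ell(x,v),\qquad V_\infty(x)\le\bar a_V\sigma(x). \qquad\square$$

These inequalities are the conditions of [1, Corollary 1] with $W=0$ and $a_W=1$, imposed on the plant.

Unbounded inputs are covered by scaling. For instance, let $x^+=g_0(x,w)$ with $g_0$ continuous, $g_0(0,0)=0$, stage cost $|x|^2+|w|^2$ and optimal cost at most $\bar a_V|x|^2$. The substitution $w=\sqrt{\bar a_V}\,|x|\,v$ gives SA and leaves the optimal cost unchanged.

A *gain* is a continuous map $X\to\mathcal V$. A family $K=(K_1,\dots,K_M)$ of gains defines a switched system and its stage costs by

$$f_u(x):=g(x,K_u(x)),\qquad \ell_u(x):=\ell(x,K_u(x)),\qquad u\in\{1,\dots,M\}. \tag{2}$$

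Both maps extend continuously by zero at the origin. Let $V^K_\infty\ge V_\infty$ be the optimal undiscounted cost of (2). No switching rule can do better than $V_\infty^K$. Our objective is to find the worst-case value of

$$\Pi_M:=\inf_{K_1,\dots,K_M}\ \sup_{x\in X}\ \frac{V^K_\infty(x)}{V_\infty(x)}. \tag{3}$$

## III. Gain Design

### A. Main idea

A continuous gain can apply nearly optimal inputs everywhere except in thin layers, where it moves from one such input to another. We place these layers along walls, chosen so that at most $n$ gains have a wall through the same point.

When $M\le n$, there may be states at which all the gains are poor. The planner must then apply a poor input and look further down the tree. We show in the appendix that, for a generic plant, each branch that ends on a wall uses up one of the $n$ degrees of freedom of the initial state. A tree with more than $n$ branches therefore contains one that escapes.

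This count fails if two gains take the same value, because their branches merge. We prevent this by keeping the gains ordered along a curve.

### B. Construction

We first note that $V_\infty$ is continuous. The optimal $N$-stage cost $V_N$ is continuous because $\mathcal V$ is compact. An optimal $N$-stage trajectory from $x$ contains a state with $\sigma(x_k)\le\bar a_V\sigma(x)/N$. Hence $V_N\le V_\infty\le V_N+\bar a_V^2\sigma/N$, and $V_N\to V_\infty$ locally uniformly.

Fix once and for all a smooth injective map $c:\mathbb R\to\mathcal V$ with dense image. For $m=1$, take $c=\tanh$. For $m\ge2$, a compact smooth embedded arc does not disconnect the open cube, so it can be prolonged to such an arc visiting any prescribed ball. Repeating this over a countable base gives $c$. Set $h(y,s):=g(y,c(s))$.

Let $M\ge2$ and $\alpha\in(0,1)$. Define the set of *good pairs*

$$\mathcal G:=\{(y,s)\in X\times\mathbb R:\ \alpha\,\ell(y,c(s))+V_\infty(h(y,s))<V_\infty(y)\}. \tag{4}$$

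This set is open. By the Bellman equation and the density of $c(\mathbb R)$, its fiber over each $y\in X$ is nonempty.

*Walls.* Let $Q_1,\dots,Q_M$ be disjoint dense subsets of $\mathbb Q$, and fix $i$. Each $y\in X$ lies in an open box $R$ with vertices in $Q_i^n$ such that $\overline R\times\{a\}\subset\mathcal G$ for some $a\in\mathbb Q$. We call $a$ the label of $R$. Cover each shell $\{2^k\le|y|_\infty\le2^{k+1}\}$, $k\in\mathbb Z$, by finitely many such boxes, with closures in $\{2^{k-1}<|y|_\infty<2^{k+2}\}$. Enumerate the resulting locally finite cover of $X$.

Let $Z_i$ be the union of the boundaries of these boxes, and let $a_i(y)$ be the label of the first box containing $y$. The set $Z_i$ is closed in $X$, and each of its points has a coordinate in $Q_i$. The function $a_i$ is locally bounded on $X$ and locally constant on $X\setminus Z_i$.

*Spacing.* Each shell meets finitely many boxes, and $\mathcal G$ is open. There is therefore a continuous $\omega:X\to(0,\infty)$ such that

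$$(y,a_i(y)+s)\in\mathcal G\qquad\text{for all } y\in X,\ i\in\{1,\dots,M\},\ s\in[0,M\omega(y)]. \tag{5}$$

We take $\omega$ affine in $|y|_\infty$ on each shell, with sufficiently small rational values where $|y|_\infty=2^k$. Then

$$\omega(y)\in\mathbb Q+\mathbb Q\,|y|_\infty. \tag{6}$$

*Gains.* Given a continuous layer width $\delta:X\to(0,\infty)$, let

$$\psi_i(y):=a_i(y)\min\{1,\operatorname{dist}(y,Z_i)/\delta(y)\}.$$

Write $\psi_{(1)}(y)\le\dots\le\psi_{(M)}(y)$ for these numbers in increasing order, and define

$$K_u(y):=c\big(\psi_{(u)}(y)+u\,\omega(y)\big). \tag{7}$$

The objects $Z_i$, $a_i$ and $\omega$ do not depend on $\delta$.

**Proposition 1.** The maps (7) are gains. For each $y\in X$, their values can be listed as $c(s_1(y)),\dots,c(s_M(y))$ in such a way that:

(i) $|s_i(y)|\le|a_i(y)|+M\omega(y)$, and $|s_i(y)-s_j(y)|\ge\omega(y)$ for $i\ne j$;

(ii) if $\operatorname{dist}(y,Z_i)\ge\delta(y)$, then $s_i(y)\in a_i(y)+\{1,\dots,M\}\,\omega(y)$ and $(y,s_i(y))\in\mathcal G$. $\square$

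*Proof.* The function $\psi_i$ is continuous off $Z_i$. It is continuous on $Z_i$ because $a_i$ is locally bounded. Sorting preserves continuity, so the $K_u$ are continuous. Choose a permutation $\pi$ with $\psi_{(\pi(i))}(y)=\psi_i(y)$ and set $s_i(y):=\psi_i(y)+\pi(i)\omega(y)$. Item (i) follows from the ordering, and item (ii) from (5). ∎

## IV. Main Results

### A. Assumptions

The first assumption limits the effect of a wrong move.

**Assumption 1.** There is $\Lambda>1$ such that $\ell(x,v)+V_\infty(g(x,v))\le\Lambda V_\infty(x)$ for all $x\in\mathbb R^n$ and $v\in\mathcal V$. $\square$

Under SA, this holds for some $\Lambda$ whenever $\ell(x,v)$ and $\sigma(g(x,v))$ are bounded by a multiple of $\sigma(x)$. Define

$$\nu:=\Lambda-\frac1{\bar a_V},\qquad \rho_r:=1+(\Lambda-1)\sum_{k=0}^{r-1}\nu^k. \tag{8}$$

The cost of $r$ worst inputs followed by optimal control is

$$\overline V_r(x):=\max_{v_0,\dots,v_{r-1}}\Big\{\sum_{k=0}^{r-1}\ell(x_k,v_k)+V_\infty(x_r)\Big\},\qquad x_0=x.$$

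Since $\ell\ge V_\infty/\bar a_V$, Assumption 1 gives $V_\infty(x_{k+1})\le\nu V_\infty(x_k)$. Moreover, the expression in braces increases at step $k$ by an amount between $0$ and $(\Lambda-1)V_\infty(x_k)$. Hence

$$V_\infty=\overline V_0\le\overline V_1\le\dots\le\overline V_r\le\rho_rV_\infty. \tag{9}$$

The second assumption excludes exact coincidences between transitions.

**Assumption 2.** For every $q\ge1$ and all distinct $(y_1,s_1),\dots,(y_q,s_q)\in X\times\mathbb R$, the coordinates of the triples $(y_j,s_j,h(y_j,s_j))$, $j=1,\dots,q$, together have rank at least $nq$. $\square$

We call such a plant *generic*. Informally, $q$ transitions impose $nq$ equations and should therefore require $nq$ free parameters. The condition does not involve the cost. The next result justifies the name.

**Proposition 2.**

(i) Let $g$ be smooth on $X\times\mathbb R^m$ and let $\varepsilon>0$. Let $\xi_\beta$, $\beta\in\mathbb Z_{\ge0}^{n+m}$, be independent and uniform on $[-1,1]^n$. Then

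$$\tilde g(x,v):=g(x,v)+\varepsilon|x|^2e^{-|x|^2}\sum_\beta\xi_\beta\frac{(x,v)^\beta}{\beta!}$$

is generic with probability one. Moreover, $|\tilde g(x,v)-g(x,v)|\le C\varepsilon|x|$ for $v\in\mathcal V$, where $C$ depends only on $n$ and $m$.

(ii) Generic maps form a residual subset of $C^\infty(X\times\mathbb R^m,\mathbb R^n)$ in the Whitney topology. $\square$

*Proof.* A vector whose coordinates have rank less than $nq$ lies in an affine subspace $E\subset\mathbb R^{(2n+1)q}$, defined over $\mathbb Q$, with $\dim E<nq$. There are countably many pairs $(q,E)$, so we fix one. Let $E^\circ$ be the relatively open set of points $(y_j,s_j,y_j')_{j\le q}\in E$ for which the $(y_j,s_j)$ are distinct elements of $X\times\mathbb R$. Say that $g$ *meets* a subset of $E^\circ$ if one of its points satisfies $g(y_j,c(s_j))=y'_j$ for all $j$. We must exclude that $g$ meets $E^\circ$.

Let $w:X\to(0,\infty)$ be smooth. Let $\Xi$ range over the space of polynomial maps $\mathbb R^{n+m}\to\mathbb R^n$ of degree less than $q$, and call its dimension $D$. Since $c$ is injective, the points $(y_j,c(s_j))$ are distinct, so $\Xi$ can take arbitrary values at them. The smooth map

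$$\big((y_j,s_j,y'_j)_j,\ \Xi\big)\mapsto\big((g+w\Xi)(y_j,c(s_j))-y'_j\big)_j\in\mathbb R^{nq}$$

is therefore a submersion. Its zero set is empty or is a manifold of dimension $\dim E+D-nq<D$. The projection of this set to the space of polynomials has measure zero. Thus $g+w\Xi$ does not meet $E^\circ$ for almost every $\Xi$.

For (i), condition on the $\xi_\beta$ with $|\beta|\ge q$ and apply this fact. The error bound holds because the series has norm at most $\sqrt n\,e^{\sqrt n|x|+m}$ for $v\in\mathcal V$.

For (ii), write $E^\circ$ as a countable union of compact sets. The maps that do not meet a given compact set form an open set. This set is also dense. Indeed, take $w=1$ and a small $\Xi$ as above, and multiply $\Xi$ by a compactly supported smooth function equal to one at all the points $(y_j,c(s_j))$ concerned. ∎

### B. Relationship between $V_\infty^K$ and $V_\infty$

**Theorem 1.** Suppose that SA and Assumptions 1 and 2 hold. Let $M\ge2$ and $r:=\lfloor\log_Mn\rfloor$. For every $\varepsilon>0$, there are $M$ gains such that, for all $x\in\mathbb R^n$,

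$$V_\infty(x)\le V^K_\infty(x)\le(1+\varepsilon)\overline V_r(x)\le(1+\varepsilon)\rho_rV_\infty(x). \tag{10}$$

Assumption 2 is not needed when $M>n$. $\square$

The proof is in the appendix. The number of gains does not depend on $\varepsilon$, on $m$, or on how often the optimal feedback is discontinuous. The loss due to the $r$ wrong moves is paid only once, although a trajectory may encounter the walls infinitely often.

**Remark 1.** Theorem 1 is an existence result. The gains (7) are built from $V_\infty$, and we give no bound on their moduli of continuity. $\square$

### C. Lower bound

We now show that the $r$ wrong moves can be forced, and that perturbing the plant does not remove them.

**Theorem 2.** Let $n,m,M\ge1$, $\bar a_V>1$ and $\Lambda>1$. Let $r\ge0$ be an integer with $M^r\le n$, and let $\rho<\rho_r$. Take $\ell(x,v)=\sigma(x)=|x|^2$. There are a smooth map $g$ and $\varepsilon>0$ such that every continuous $\tilde g$ with

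$$|\tilde g(x,v)-g(x,v)|\le\varepsilon|x|\qquad\text{on }\mathbb R^n\times\mathcal V \tag{11}$$

has the following properties.

(i) It satisfies SA and Assumption 1 with the constants $\bar a_V$ and $\Lambda$.

(ii) For any $M$ gains, there is $x\in X$ with $V_\infty^K(x)>\rho\,\bar a_V|x|^2$. In particular, $\Pi_M\ge\rho$. $\square$

*Proof.* **The plant.** Let $\mu_0:=\sqrt{1-1/\bar a_V}$, so that $0<\mu_0<\sqrt\nu$. Choose $\lambda\in(\mu_0,\sqrt\nu)$ with $\lambda\ne1$. For $\zeta\in(0,\mu_0/2)$, set

$$\mu:=\mu_0-\zeta,\qquad \underline a:=\frac1{1-(\mu_0-2\zeta)^2}.$$

As $\zeta\to0$, we have $\Lambda\underline a\to\Lambda\bar a_V=1+\bar a_V\nu$. We may therefore take $\zeta$ so small that

$$1+\bar a_V(\lambda+\zeta)^2\le\Lambda\underline a. \tag{12}$$

Let $\eta:=1/(4n)$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and compactly supported in $(-2,2)$. For $p\in\mathbb R^n$, and with $v^1$ the first component of $v$, define

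$$\chi(p,v):=\Big(1-\prod_{j=1}^n\Big(1-\varphi\Big(\frac{p_j-v^1}\eta\Big)\Big)\Big)\prod_{j=1}^n\varphi(p_j/3).$$

Then $\chi=1$ whenever $|p|_\infty\le3$ and $|p_j-v^1|\le\eta$ for some $j$. Also, for every $p$ there is $v\in\mathcal V$ with $\chi(p,v)=0$, because $n$ intervals of length $4\eta$ cannot cover $[-1,1]$.

Let $S:\mathbb R\to[-2,2]$ be smooth with $S(s)=2\operatorname{sign}(s)$ for $|s|\ge1$. We apply $S$ to vectors componentwise. For $\kappa>0$ and $t=0,\dots,r$, define

$$P_t(p):=\lambda^t(e_1+\kappa p),\qquad C_t:=P_t([-6,6]^n).$$

We take $\kappa$ so small that $6\sqrt n\,\kappa<1$ and the boxes $C_t$ are disjoint. For $x=P_t(p)\in C_t$ with $t<r$, set

$$g(x,v):=(1-\chi(p,v))\,\mu x+\chi(p,v)\,P_{t+1}\Big(S\Big(\frac{p-v^1\mathbf 1}{\eta}\Big)\Big). \tag{13}$$

Elsewhere, set $g(x,v):=\mu x$ and $\chi:=0$. The map $g$ is smooth.

In (13), the point $P_{t+1}(\cdot)$ is within $8\sqrt n\,\kappa\lambda^{t+1}$ of $\lambda x$. For small $\kappa$, this is at most $\zeta|x|/2$. Finally, choose $\varepsilon:=\min\{\zeta/2,\ \kappa\lambda/4\}$.

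**Item (i).** By (11) and (13), $\tilde g(x,v)$ is within $\zeta|x|$ of $(\mu+(\lambda-\mu)\chi)x$. Hence

$$(\mu_0-2\zeta)|x|\le|\tilde g(x,v)|\le(\lambda+\zeta)|x|,\qquad \min_{v\in\mathcal V}|\tilde g(x,v)|\le\mu_0|x|.$$

Summing geometric series gives

$$\underline a|x|^2\le V_\infty(x)\le\bar a_V|x|^2. \tag{14}$$

This proves SA, and Assumption 1 follows from (12) and (14).

**Item (ii).** The case $r=0$ follows from (14) for small $\zeta$, so let $r\ge1$. Fix $M$ gains. For a word $w=w_0\dots w_{r-1}$ and $p\in[-2,2]^n$, consider the auxiliary recursion $p(0)=p$,

$$v(t):=K_{w_t}\big(P_t(p(t))\big),\qquad p(t+1):=S\Big(\frac{p(t)-v^1(t)\mathbf 1}\eta\Big)+d(t), \tag{15}$$

where

$$d(t):=\frac{(\tilde g-g)\big(P_t(p(t)),v(t)\big)}{\kappa\lambda^{t+1}}.$$

By induction, $|d(t)|\le2\varepsilon/(\kappa\lambda)\le1/2$ and $|p(t)|_\infty\le5/2$. The recursion is thus well defined and depends continuously on $p$.

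Suppose that $p_j(t)-v^1(t)\ge\eta$ for some $j$ and some $t<r$. Then $p_j(t+1)\ge3/2$. Since $|v^1|\le1$ and $\eta\le1/2$, the same inequality recurs at each later step. The opposite sign is symmetric, so

$$\pm\big(p_j(t)-v^1(t)\big)\ge\eta\ \text{ for some }t<r\quad\Longrightarrow\quad\pm p_j(r)\ge3/2. \tag{16}$$

Since $M^r\le n$, we can assign a different coordinate $j(w)$ to each word $w$. Let $F_{j(w)}(p)$ be the value of $p_{j(w)}(r)$ obtained with the word $w$. For unassigned coordinates, let $F_j(p):=p_j$. By (16) at $t=0$, each $F_j$ is positive on the face $p_j=2$ and negative on the face $p_j=-2$.

The Poincaré–Miranda theorem [18] states that a continuous map of a cube with these signs on opposite faces has a zero. Let $p^*$ be a zero of $F$. For every word $w$, (16) gives

$$|p_{j(w)}(t)-v^1(t)|<\eta\qquad\text{for all }t<r.$$

Thus $\chi=1$ at every step of (15). By (13), the points $P_t(p(t))$ then form the actual trajectory of $\tilde g$ from $x:=P_0(p^*)$ under the switching sequence $w$.

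Consequently, *every* switching sequence from $x$ satisfies $x_t\in C_t$ for $t=0,\dots,r$. Using $V_\infty^K\ge V_\infty$ and (14) at time $r$, we obtain

$$\frac{V_\infty^K(x)}{\bar a_V|x|^2}\ge\Big(\frac{1-6\sqrt n\,\kappa}{1+6\sqrt n\,\kappa}\Big)^2\,\frac{\sum_{t=0}^{r-1}\lambda^{2t}+\underline a\,\lambda^{2r}}{\bar a_V}.$$

Choose first $\lambda$ close to $\sqrt\nu$, then $\zeta$ small, and then $\kappa$ small. The right-hand side approaches

$$\frac1{\bar a_V}\sum_{t=0}^{r-1}\nu^t+\nu^r=\rho_r,$$

so it exceeds $\rho$ for a suitable choice, which does not depend on $\tilde g$ or on the gains. ∎

**Remark 2.** The proof still applies when $v(t)$ in (15) is any continuous function of the states visited so far, with the function depending on $w_0,\dots,w_t$. Gains that vary with time or have continuous memory therefore obey the same lower bound. For $M=1$, every $r$ is allowed, so a single gain admits no finite bound when $\nu\ge1$. $\square$

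By Proposition 2(i), the neighborhood (11) contains smooth generic plants. Theorems 1 and 2 therefore give the exact value we were looking for.

**Corollary 1.** Let $n,m\ge1$, $M\ge2$, $\bar a_V>1$ and $\Lambda>1$. The supremum of $\Pi_M$ over all generic plants and stage costs satisfying SA and Assumption 1 with these constants is

$$\sup\Pi_M=\rho_{\lfloor\log_Mn\rfloor}.$$

The supremum is unchanged if we restrict to smooth plants with stage cost $|x|^2$. For every integer $k\ge0$, it is at most $\rho_k$ if and only if $M^{k+1}>n$. $\square$

When $\nu>1$ and $M$ is fixed, the worst-case ratio grows like $n^{\ln\nu/\ln M}$. Without genericity, it can be infinite.

**Proposition 3.** Let $\bar a_V>1$ and $\Lambda\ge1+1/\bar a_V$. There is a smooth plant with $\ell=\sigma=|x|^2$, satisfying SA and Assumption 1, for which any $M\le n$ gains have a common equilibrium $x\neq0$. In particular, $\Pi_M=\infty$. $\square$

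*Proof.* With the notation of the previous proof, let $g(x,v):=(\mu_0+(1-\mu_0)\chi(p,v))x$ for $x=P_0(p)\in C_0$, and $g(x,v):=\mu_0x$ elsewhere. Then $V_\infty=\bar a_V|x|^2$ and $|g(x,v)|\le|x|$, so SA and Assumption 1 hold. Brouwer's theorem provides $p\in[-1,1]^n$ such that $p_u$ is the first component of $K_u(P_0(p))$ for each $u\le M$. At $P_0(p)$, every gain gives $\chi=1$ and leaves the state fixed. ∎

### D. Stability and running cost

We return to OPmin, applied to (2) in receding horizon without discount. We use only the following property [1, Propositions 1 and 2]. With a budget $B\ge M^{\bar d+1}$, OPmin returns a sequence that minimizes the sum of the stage costs at times $0,\dots,d(x)$, for some $d(x)\ge\bar d$.

**Corollary 2.** Under the conditions of Theorem 1, let $\rho>\rho_r$ and $a:=\rho\bar a_V$. There are $M$ gains with the following property. If

$$\vartheta:=a^2(1-1/a)^{\bar d}<1\qquad\text{and}\qquad B\ge M^{\bar d+1},$$

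then every closed-loop solution generated by OPmin satisfies

$$\sigma(x_k)\le a\Big(1-\frac{1-\vartheta}a\Big)^k\sigma(x_0),\qquad \sum_{k=0}^\infty\ell_{u_k}(x_k)\le\frac{\rho}{1-\vartheta}V_\infty(x_0). \qquad\square$$

*Proof.* We follow the relaxed dynamic programming argument of [6]. Theorem 1 gives gains with $V_\infty^K\le\rho V_\infty\le a\sigma$.

Let $z_0,\dots,z_d$ and $l_0,\dots,l_d$ be the states and stage costs of the sequence returned at $z_0$, and let $R_k:=\sum_{j=k}^dl_j$. Optimality of the tails gives $R_k\le V_\infty^K(z_k)\le a\,l_k$. Hence $R_{k+1}\le(1-1/a)R_k$, and $l_d\le a(1-1/a)^dl_0$. It follows that

$$l_0+V_\infty^K(z_1)\le R_0+a\,l_d\le V_\infty^K(z_0)+\vartheta\,l_0.$$

Summing along the closed loop gives the cost bound. The decay estimate follows from $\sigma\le V_\infty^K\le a\sigma$ and $l_0\ge\sigma(z_0)$. ∎

As the budget grows, OPmin thus approaches the ratio of Corollary 1. By Theorem 2, no planner that switches among $M$ gains has a better guarantee on this class.

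Theorem 2(ii) also shows that the stabilizability constant of the switched system can be forced up to any value below $\rho_r\bar a_V$. Reducing $M$ lowers the base of the certified budget, but it raises the constant that determines the exponent.

## V. Example

Table I evaluates Corollary 1 for $n=1000$, $\bar a_V=10$ and $\Lambda=1.6$, in which case $\rho_r=1.2\cdot1.5^r-0.2$. Thirty-two gains have the same worst-case ratio as one thousand.

| Number of gains $M$ | 2 | 3 | 4–5 | 6–10 | 11–31 | 32–1000 | $\ge1001$ |
|---|---|---|---|---|---|---|---|
| Wrong moves $r$ | 9 | 6 | 4 | 3 | 2 | 1 | 0 |
| Worst-case ratio | 45.9 | 13.5 | 5.88 | 3.85 | 2.5 | 1.6 | 1 |

*Table I. Worst-case ratio over generic plants, rounded to three digits.*

Plants with algebraic structure need not be generic, but they can sometimes be treated directly. Consider the cubic integrator of [1], namely $x_1^+=x_1+w$, $x_2^+=x_2+w^3$, with $\sigma(x)=|x_1|^3+|x_2|$ and stage cost $\sigma(x)+|w|^3$. Let $z\in(1,1.05)$ solve $3z(1+z)(z^3-1)=1$, and take the two feedbacks

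$$w=-x_1\quad\text{(mode 1)},\qquad w=\big((z^3-1)x_2\big)^{1/3}\quad\text{(mode 2)}.$$

Mode 1 sends $x$ to $(0,y)$ with $|y|\le\sigma(x)$, at a cost of at most $2\sigma(x)$. Since $(z^3-1)(1+z)^3=z^6$, the modes $2,2,1$ then reach the origin, at the cost $(4z^6+2z^3-1)|y|<7|y|$. Thus $V_\infty^K\le9\sigma$.

The proof of Corollary 2 applies with $a=9$ and $\bar d=38$, and it certifies global exponential stability for $B=2^{39}$. The budget certified in [1] for three gains is $(3^{73}-1)/2$.

## VI. Conclusion

We have determined the limit of the performance that OPmin, or any other planner, can guarantee by switching among $M$ continuous gains. For generic plants with a linear stabilizability bound and a bounded one-step loss, the worst case is exactly the cost of $\lfloor\log_Mn\rfloor$ wrong moves. Both bounds compare the number of branches of the planning tree with the state dimension. We have not addressed discounted costs, or the computation of the gains without knowledge of the optimal value function.

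## Appendix: Proof of Theorem 1

We use the objects of Section III-B. We first study the configurations that would obstruct the planner if the layers had zero width.

A *blocked tree* is a finite tree $\mathcal T$, together with states $y_\tau\in X$ for $\tau\in\mathcal T$ and numbers $s_{\tau,i}$ for $\tau i\in\mathcal T$, such that:

- **(a)** $y_{\tau i}=h(y_\tau,s_{\tau,i})$ whenever $\tau i\in\mathcal T$;
- **(b)** $s_{\tau,i}\ne s_{\tau,j}$ whenever $\tau i,\tau j\in\mathcal T$ and $i\ne j$;
- **(c)** if $\tau\in\mathcal T$ and $y_\tau\notin Z_i$, then $\tau i\in\mathcal T$ and $s_{\tau,i}\in\mathbb Q+\mathbb Q|y_\tau|_\infty$.

Different nodes may carry the same state.

**Lemma 1.** If $M>n$, there is no blocked tree. If $M\ge2$ and Assumption 2 holds, every blocked tree satisfies $(M-1)|\mathcal T|+1\le n$. $\square$

*Proof.* Let $I_\tau:=\{i:y_\tau\in Z_i\}$. Since the sets $Q_i$ are disjoint, $y_\tau$ has at least $|I_\tau|$ rational coordinates. In particular, $|I_\tau|\le n$. At a deepest node, (c) gives $|I_\tau|=M$, which proves the first claim.

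For the second claim, let $\mathcal S\subset\mathcal T$ be a maximal tree on which $\tau\mapsto y_\tau$ is injective, and let $p:=|\mathcal S|$. Among the $Mp$ pairs $(\tau,i)$ with $\tau\in\mathcal S$, let $q$ be the number with $\tau i\in\mathcal T$, and let $b:=Mp-q$. Every node of $\mathcal S$ other than the root arises from one of these $q$ pairs, so $q\ge p-1$.

The $q$ points $(y_\tau,s_{\tau,i})$ are distinct, by injectivity and (b). By (a) and the maximality of $\mathcal S$, their images under $h$ are states already carried by $\mathcal S$. To bound the rank in Assumption 2, it therefore suffices to count the states of $\mathcal S$ and these $q$ numbers $s_{\tau,i}$.

Fix $\tau\in\mathcal S$, and let $b_\tau$ be the number of letters $i$ with $\tau i\notin\mathcal T$. By (c), all these letters belong to $I_\tau$. The contributions of $\tau$ to the rank are as follows.

- The coordinates of $y_\tau$ contribute at most $n-|I_\tau|$.
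- The numbers $s_{\tau,i}$ with $i\notin I_\tau$ contribute nothing more, by (c).
- The remaining $|I_\tau|-b_\tau$ numbers $s_{\tau,i}$ contribute at most one each.

The total rank is thus at most $\sum_{\tau\in\mathcal S}(n-b_\tau)=np-b$. Assumption 2 yields

$$nq\le np-b. \tag{17}$$

This also holds when $q=0$, because $b_\tau\le n$.

If $q\ge p$, then (17) forces $q=p$ and $b=0$. This gives $Mp=p$, which is impossible. Hence $q=p-1$. Every child in $\mathcal T$ of a node of $\mathcal S$ then belongs to $\mathcal S$, so $\mathcal S=\mathcal T$. Now (17) reads $b\le n$, and $b=(M-1)|\mathcal T|+1$. ∎

We now prove Theorem 1. Fix $\alpha,\theta\in(0,1)$ such that

$$\frac1\alpha\Big(1+\frac{\theta\rho_r}{1-\theta}\Big)\le1+\varepsilon, \tag{18}$$

and an integer $N\geq1$ such that $\rho_r(1-\alpha/\bar a_V)^N\le\theta$.

**Step 1: admissible words.** Fix a layer width $\delta$ and a state $x\in X$. We define admissible words and their states recursively. The empty word is admissible and has state $x$. If $\tau$ is admissible and $y_\tau\ne0$, then $\tau i$ is admissible provided that

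$$\tau\text{ has length less than }r\qquad\text{or}\qquad\operatorname{dist}(y_\tau,Z_i)\ge\delta(y_\tau).$$

Its state is $y_{\tau i}:=h(y_\tau,s_i(y_\tau))$.

By Proposition 1, each admissible word describes a trajectory of (2), and all steps after the first $r$ use good pairs. By (4) and SA, each such step multiplies $V_\infty$ by at most $1-\alpha/\bar a_V$.

We say that $x$ is *served* if $V_\infty(y_\tau)\le\theta V_\infty(x)$ for some admissible word $\tau$. Suppose that $x$ is not served. By (9), the states of all admissible words satisfy

$$\theta V_\infty(x)<V_\infty(y_\tau)\le\rho_rV_\infty(x). \tag{19}$$

In particular, they are nonzero, so all words of length at most $r$ are admissible. By the choice of $N$, no word of length $r+N$ is admissible.

**Step 2: every state is served when the layers are thin.** For $k\in\mathbb Z$, consider the compact subsets of $X$

$$A_k:=\{2^k\le V_\infty\le2^{k+1}\},\qquad \hat A_k:=\{\theta2^k\le V_\infty\le\rho_r2^{k+1}\}.$$

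We claim that there is $\delta_k>0$ such that every state in $A_k$ is served whenever $\delta\le\delta_k$ on $\hat A_k$.

Otherwise, for each integer $j\ge1$, there are a width $\delta^j$ with $\delta^j\le1/j$ on $\hat A_k$ and a state $x^j\in A_k$ that is not served. Consider its tree of admissible words, with states $y^j_\tau$ and parameters $s^j_{\tau,i}:=s_i(y^j_\tau)$. These trees have depth less than $r+N$. Their states lie in $\hat A_k$ by (19), and their parameters are bounded by Proposition 1(i). After passing to a subsequence, the tree is a fixed $\mathcal T$, and

$$y^j_\tau\to y_\tau\in\hat A_k,\qquad s^j_{\tau,i}\to s_{\tau,i}.$$

We check that the limit is a blocked tree. Property (a) follows from the continuity of $h$. Property (b) follows from Proposition 1(i), since $\omega(y_\tau)>0$.

For (c), suppose that $y_\tau\notin Z_i$. For large $j$, we have $\operatorname{dist}(y^j_\tau,Z_i)\ge1/j\geq\delta^j(y_\tau^j)$ and $a_i(y^j_\tau)=a_i(y_\tau)$. Hence $\tau i\in\mathcal T$. Passing to the limit in Proposition 1(ii) and using (6), we get

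$$s_{\tau,i}\in a_i(y_\tau)+\{1,\dots,M\}\,\omega(y_\tau)\subset\mathbb Q+\mathbb Q|y_\tau|_\infty.$$

Since $\mathcal T$ contains all words of length at most $r$,

$$(M-1)|\mathcal T|+1\ge M^{r+1}>n.$$

This contradicts Lemma 1, whose first claim suffices when $M>n$. The claim is proved.

The family $(\hat A_k)_{k\in\mathbb Z}$ is locally finite in $X$. There is therefore a continuous positive $\delta$ with $\delta\le\delta_k$ on $\hat A_k$ for every $k$. With the corresponding gains (7), every $x\in X$ is served.

**Step 3: the cost.** Let $x_0=x,\dots,x_T$ be the trajectory of a word that serves $x$, with inputs $v_0,\dots,v_{T-1}$, and let $t:=\min\{r,T\}$. Summing (4) over the steps from $t$ onwards and using (9), we obtain

$$\sum_{k=0}^{T-1}\ell(x_k,v_k)\le\sum_{k=0}^{t-1}\ell(x_k,v_k)+\frac{V_\infty(x_t)}\alpha\le\frac{\overline V_r(x)}\alpha.$$

Moreover, $V_\infty(x_T)\le\theta V_\infty(x)$. We repeat the procedure from $x_T$, and so on. If the origin is reached, no further cost is incurred.

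For $j\ge1$, the $j$th repetition starts from a state where $V_\infty\le\theta^jV_\infty(x)$. By (9), it costs at most $\rho_r\theta^jV_\infty(x)/\alpha$. Hence, by (9) and (18),

$$V_\infty^K(x)\le\frac{\overline V_r(x)}\alpha+\frac{\theta\rho_r}{\alpha(1-\theta)}V_\infty(x)\le(1+\varepsilon)\overline V_r(x).$$

The other inequalities in (10) follow from the definition of $V_\infty^K$ and from (9). ∎

## References

[1] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić and J. Daafouz. Optimistic planning for the near-optimal control of nonlinear switched discrete-time systems with stability guarantees. *IEEE Conference on Decision and Control*, 2019. arXiv:1908.01404.

[2] J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. *European Workshop on Reinforcement Learning*, pages 151–164, 2008.

[3] E. S. Meadows, M. A. Henson, J. W. Eaton and J. B. Rawlings. Receding horizon control and discontinuous state feedback stabilization. *International Journal of Control*, 62(5):1217–1229, 1995.

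[4] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić and J. Daafouz. Stable near-optimal control of nonlinear switched discrete-time systems: an optimistic planning-based approach. *IEEE Transactions on Automatic Control*, 67(5):2298–2313, 2022.

[5] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control*, 50(5):546–558, 2005.

[6] L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control*, 53(9):2100–2111, 2008.

[7] J. Köhler, M. N. Zeilinger and L. Grüne. Stability and performance analysis of NMPC: detectable stage costs and general terminal costs. arXiv:2110.11021.

[8] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić and M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521, 2026.

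[9] M. Granzotto, R. Postoyan, D. Nešić, J. Daafouz and L. Buşoniu. An optimistic planning algorithm for switched discrete-time LQR. arXiv:2508.19054, 2025.

[10] E. D. Sontag. Stability and stabilization: discontinuities and the effect of disturbances. arXiv:math/9902026, 1999.

[11] F. Ancona and A. Bressan. Nearly time optimal stabilizing patchy feedbacks. arXiv:math/0512531, 2005.

[12] M. Farber. Topological complexity of motion planning. *Discrete & Computational Geometry*, 29:211–221, 2003.

[13] Y. Baryshnikov. Topological perplexity of feedback stabilization. *Journal of Applied and Computational Topology*, 7, 2023.

[14] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society*, 71:619–622, 1965.

[15] E. Lindenstrauss. Lowering topological entropy. *Journal d'Analyse Mathématique*, 67:231–267, 1995.

[16] T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65:579–616, 1991.

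[17] B. Zilber. A theory of a generic function with derivations. In *Logic and Algebra*, Contemporary Mathematics 302, American Mathematical Society, 2002.

[18] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104(6):545–550, 1997.
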